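# FINITE REDUCTION AND DUALITY FOR SEMI-INFINITE PROGRAMMING PROBLEMS WITH VANISHING AND OTHER POLYHEDRAL DISJUNCTIVE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiobjective semi-infinite programs with coercive convex objectives, convex inequalities, and arbitrarily many constraints $A_s(x)\in D$, where the maps $A_s$ are affine and $D$ is a fixed finite union of polyhedra. We determine all $D$ for which a Wolfe type dual, using a number of constraints bounded in terms of the number $n$ of variables, never has a gap. This holds for all $n$ if and only if it holds for $n=2$, and if and only if $D$ passes a finite separation test. When $D$ is a cone, the number of constraints needed is $n+1$, $2^{\Theta(n)}$, $2^{\Theta(n\log n)}$ or infinite. The four classes are represented by linear, complementarity, vanishing and or-constraints. For rational cones and linear data, the same classes govern the time needed to decide feasibility, with bounds that are tight under the Exponential Time Hypothesis.

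**Keywords.** Disjunctive programming; Helly numbers; Multiobjective semi-infinite programming; Vanishing constraints; Wolfe duality.

## 1. INTRODUCTION

Vanishing constraints were introduced in [1] for problems of structural design. Like complementarity, switching and or-constraints, they have the form $A(x)\in D$ with $D$ a finite union of polyhedra. Local optimality conditions for this general form are given in [2, 3]. Wolfe and Mond-Weir duals for vanishing constraints were proposed in [4], and Tung [5] treated nonsmooth multiobjective semi-infinite problems by means of finitely supported multipliers. The strong duality theorems of [5] concern duals built from the index sets of a known solution. For the duals that do not depend on a solution, only weak duality is obtained there.

In convex semi-infinite programming, Helly's theorem reduces duality to subproblems whose size depends only on the number of variables [6]. Corresponding certificates for integer variables, and for one fixed nonconvex ground set, appear in [7, 8]. The disjunctive dual of Balas [9] involves all the disjunctions of a problem. The Helly theorems for unions of convex sets in [10, 11] bound the complexity of all intersections by hypothesis, whereas an intersection of affine vanishing constraints in the plane can have arbitrarily many components. An approximate Helly theorem for certain nonconvex sets was given in [12]. On the computational side, the dichotomy of [13] places all nonconvex $D$ in a single NP-hard class, and [14] gives polynomial algorithms when the number of variables is fixed. We know of no earlier characterization of the sets $D$ for which the finite reduction of convex programming survives.

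This paper gives such a characterization for all finite unions of polyhedra, with affine maps $A$. For cones we also find every possible growth rate of the reduction. Vanishing constraints turn out to represent the hardest conic class for which a reduction exists. Section 2 fixes the notation. Section 3 contains the classification. Section 4 derives the Karush-Kuhn-Tucker (KKT) conditions and duality theorems, for convex data and coercive objectives. Section 5 proves the matching complexity classification for rational cones.

## 2. PRELIMINARIES

We write int, cl, co, aff and rec for the interior, closure, convex hull, affine hull and recession cone. A *flat* is a nonempty affine subspace, and polyhedra are closed and convex. For $u,v\in\mathbb R^m$, the relation $u\prec v$ means $u_i<v_i$ for all $i$. We put $e=(1,\dots,1)$ and $[n]=\{1,\dots,n\}$.

We use Helly's theorem, Ramsey's theorem, and the following facts from [15, §19]. A polyhedron is the sum of a polytope and its recession cone. Sums and closed convex hulls of finitely many polyhedra are polyhedra. Disjoint polyhedra can be strongly separated.

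Throughout, $D=D_1\cup\dots\cup D_r\subset\mathbb R^k$ with nonempty polyhedra $D_j$. We consider the problem

$$
\text{(P)}\qquad \mathbb R^m_+-\min\ f(x)=(f_1(x),\dots,f_m(x))\quad\text{s.t.}\quad g_t(x)\le0\ (t\in T),\quad A_s(x)\in D\ (s\in S).
$$

Here $T$ and $S$ are arbitrary index sets, $f_i,g_t:\mathbb R^n\to\mathbb R$ are convex and possibly nonsmooth, and $A_s(x)=B_sx+b_s$. Each $f_i$ is *coercive*, that is, $f_i(x)\to\infty$ as $|x|\to\infty$. The feasible set $\Omega$ may be empty.

**Definition 2.1.** A *$D$-constraint* in $\mathbb R^n$ is a set $C=A^{-1}(D)$ with $A:\mathbb R^n\to\mathbb R^k$ affine. Its *pieces* are the sets $A^{-1}(D_j)$, and a piece is *full* if it has an interior point. A set is *admissible* if it is a $D$-constraint or is closed and convex.

The *Helly number* $h_n(D)$ is the least $N$ such that every finite family of admissible subsets of $\mathbb R^n$ with empty intersection contains at most $N$ members with empty intersection. If no such $N$ exists, $h_n(D)=\infty$.

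Affine preimages of admissible sets are admissible. Hence $h_n(D)$ is nondecreasing in $n$, and $h_0(D)=1$.

**Definition 2.2.** The *cores* of a set $C\subset\mathbb R^n$ are the connected components of $\operatorname{int}C$. The cores of $D$ in a flat $F$ are those of $D\cap F$, with the interior taken in $F$. We call $D$ *boundedly separated in $F$* if

(i) its cores in $F$ are convex;

(ii) for any two distinct cores $K,L$ in $F$, there is an affine function $\psi$ that is bounded on $K\cup L$ and satisfies $\sup_K\psi<\inf_L\psi$.

Let $\mathscr F(D)$ be the smallest family of flats that contains $\mathbb R^k$ and, together with $F$, every nonempty $\operatorname{aff}(D_j\cap F)$. It is finite, since each such step either returns $F$ or lowers the dimension.

**Lemma 2.1.** *A $D$-constraint has at most $r$ cores. The closure of a core is a union of full pieces, and each full piece lies in such a closure. The closure of a convex core is a polyhedron.*

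*Proof.* The interior of a full piece is connected, so it lies in one core. The other pieces and the boundaries of the full pieces are nowhere dense. Thus the interiors of the full pieces are dense in every core, which gives the first two assertions. A convex finite union of polyhedra is its own closed convex hull, which gives the third. □

The next lemma is the usual link between Helly numbers and centerpoints.

**Lemma 2.2.** *Let $P\subset\mathbb R^n$ be finite. Suppose that for every $z\in\operatorname{co}P$ some admissible set $C_z$ misses $z$ and misses at most $c$ points of $P$. Then $h_n(D)\ge|P|/c$.*

*Proof.* By compactness, $\operatorname{co}P$ and finitely many sets $C_z$ have empty intersection. Any subfamily with empty intersection must exclude every point of $P$, and each member excludes at most $c$ of them. □

We also need the standard estimate obtained by comparing volumes.

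**Lemma 2.3.** *In a normed space of dimension at most $n$, a subset of the unit ball whose mutual distances exceed $\eta$ has at most $(1+2/\eta)^n$ points.*

## 3. FINITE REDUCTION

### 3.1. The general case

**Theorem 3.1.** *For a finite union $D$ of polyhedra, the following are equivalent:*

(i) *$h_n(D)<\infty$ for every $n$;*

(ii) *$h_2(D)<\infty$;*

(iii) *$D$ is boundedly separated in every flat;*

(iv) *$D$ is boundedly separated in every flat of the finite family $\mathscr F(D)$.*

The proof rests on three lemmas. The first isolates a planar obstruction. For $M>2$, call $C\subset\mathbb R^2$ an *$M$-corner* if, for some $\delta>0$,

$$
\big([2,M]\times[0,\delta]\big)\cup\big([0,\delta]\times[1,\infty)\big)\subset C,\qquad \big(\{1\}\times[1,\infty)\big)\cap C=\emptyset .
$$

**Lemma 3.1.** *If for every $M>2$ some $D$-constraint is an $M$-corner, then $h_2(D)=\infty$.*

*Proof.* Put $x_1=1$, $x_2=1/2$ and $y_0=1$. For $j=1,2,\dots$ in turn, choose a $D$-constraint $C_j$ that is a $(2/x_{j+1})$-corner with width $\delta_j\le1/2$, and set

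$$x_{j+2}=\delta_jx_{j+1},\qquad y_j=2y_{j-1}/\delta_j .$$

Then $x_{j+1}\le x_j/2$ for all $j$, and $(y_j)$ increases. Let $p_j=(x_j,y_j)$ and $P=\{p_1,\dots,p_N\}$, where $N\ge2$.

Take $z\in\operatorname{co}P$, and choose $j<N$ with $x_{j+1}\le z_1\le x_j$. Since $x_i\ge2x_j$ for $i<j$, these indices carry total weight at most $1/2$ in a convex representation of $z$. Hence $z_2\ge y_j/2$, and the $D$-constraint

$$C_z=\{(x,y)\mid (x/z_1,\,2y/y_j)\in C_j\}$$

misses $z$. For $i<j$ we have $2\le x_i/z_1\le1/x_{j+1}$ and $2y_i/y_j\le\delta_j$. For $i\ge j+2$ we have $x_i/z_1\le\delta_j$ and $2y_i/y_j\ge1$. So $C_z$ contains all of $P$ except possibly $p_j$ and $p_{j+1}$. Lemma 2.2 gives $h_2(D)\ge N/2$ for every $N$. □

**Lemma 3.2.** *If $h_2(D)<\infty$, then $D$ is boundedly separated in every flat.*

*Proof.* By Lemma 3.1, we can fix $M>2$ such that no $D$-constraint is an $M$-corner.

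*Step 1: filling gaps on lines.* Let $C\subset\mathbb R$ be a $D$-constraint, and let $a<b<c<d$. We claim that

$$[a,b]\cup[c,d]\subset C\ \text{ and }\ d-c\ge M(c-a)\quad\Longrightarrow\quad[b,c]\subset C.\tag{3.1}$$

We may take $a=0$. If the conclusion fails, put $c'=\sup([b,c]\setminus C)$, so that $[c',d]\subset C$. Choose $\gamma\in(b,c')\setminus C$ with $\gamma>c'/2$. Then $2\gamma>c'$ and $M\gamma\le d$. Hence $\{(x,y)\mid\gamma x\in C\}$ is an $M$-corner, a contradiction.

*Step 2: cores of $D$-constraints are convex.* We use a local convexity argument in the manner of Tietze. Let $K$ be a core of a $D$-constraint $C$. As $K$ is polygonally connected, it suffices to show that $[x,y]\cup[y,z]\subset K$ implies $[x,z]\subset K$.

Suppose this fails, so that $x,y,z$ are not collinear. Prolong the two segments slightly beyond $x$ and $z$. We obtain a triangle $\Delta$ whose two sides through $y$ lie in $K$ and whose relative interior meets the compact set $\Delta\setminus K$. Let $\beta$ be the barycentric coordinate on $\Delta$ belonging to $y$. For small $\theta>0$, a maximizer $w$ of $\beta+\theta|\cdot|^2$ on $\Delta\setminus K$ satisfies $\beta(w)>0$. It therefore lies in the relative interior of $\Delta$.

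Choose $v\ne0$ parallel to $\Delta$ along which this strictly convex function has zero derivative at $w$. By maximality, there is $\rho>0$ with $w+tv\in K$ for $0<|t|\le\rho$. Thus $w\in\operatorname{cl}K\setminus K$, and so $w\notin\operatorname{int}C$.

Fix $\eta>0$ with $\rho-\eta\ge3M\eta$. There is a point $w'\notin C$ so close to $w$ that $w'+tv\in K$ for $\eta\le|t|\le\rho$. The intervals $[-2\eta,-\eta]$ and $[\eta,\rho]$ on this line contradict (3.1).

*Step 3: separation.* Let $K\ne L$ be cores of a $D$-constraint $C$. By Step 2 and Lemma 2.1, the sets

$$\widehat K=\operatorname{cl}K+\operatorname{span}\operatorname{rec}\operatorname{cl}K,\qquad \widehat L=\operatorname{cl}L+\operatorname{span}\operatorname{rec}\operatorname{cl}L$$

are polyhedra. If they are disjoint, some linear $\psi$ separates them strongly. It vanishes on both recession cones, so it is bounded on $K\cup L$, as required.

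Suppose instead that $o\in\widehat K\cap\widehat L$. Then $o+u\in\operatorname{cl}K$ and $o+v\in\operatorname{cl}L$ for some $u\in\operatorname{rec}\operatorname{cl}K$ and $v\in\operatorname{rec}\operatorname{cl}L$. Fix $p\in K$ and put $u'=u+(p-o-u)/(2M)$. For $1\le t\le2M$,

$$o+tu'=\Big(1-\frac t{2M}\Big)(o+u)+\frac t{2M}\,p+(t-1)u\in K.$$

This inclusion persists under small changes of $o$ and $u'$. After moving $o$ slightly, we may therefore also assume $o+v\in L$.

With $v$ fixed, the points $o+u'$ and $o+v$ can now vary independently in small open balls of $K$ and $L$. The convex hull of these balls is open and connected and meets two cores, so it is not contained in $C$. We may thus assume in addition that $[o+u',o+v]\not\subset C$.

Put $C'=\{(x,y)\mid o+xu'+yv\in C\}$. For some $\delta\in(0,1)$, its interior contains

$$[1,2M]\times[0,\delta]\qquad\text{and}\qquad[0,\delta]\times[1,\infty).$$

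Let $K'$ and $L'$ be the cores containing these two sets. They are distinct, because cores are convex and the segment from $(1,0)$ to $(0,1)$ leaves $C'$.

Assume that every vertical line $x=\xi$ with $\xi\in[1,2]$ meets $C'$ in a set unbounded above. Then one piece contains upward rays on two of these lines, and hence a half-strip $[\xi_1,\xi_2]\times[Y,\infty)$ with $\xi_1<\xi_2$. By (3.1) on vertical lines, $[\xi_1,\xi_2]\times[0,\infty)\subset C'$. Thus $(0,1)\in\operatorname{rec}\operatorname{cl}K'$, and $[1,2M]\times[0,\infty)\subset K'$. Now (3.1) on horizontal lines gives $[0,2M]\times[1,\infty)\subset C'$. This forces $K'=L'$, which is false.

Consequently $C'$ misses a ray $\{\xi\}\times[Y,\infty)$ with $\xi\in[1,2]$ and $Y\ge1$. Then $\{(x,y)\mid(\xi x,Yy)\in C'\}$ is an $M$-corner, a contradiction.

Every set $D\cap F$ is a $D$-constraint in affine coordinates on $F$, so the lemma follows. □

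**Lemma 3.3.** *Let $n\ge0$ and $c\in(0,1]$. Suppose that every $D$-constraint in dimension at most $n$ has convex cores, and that any two distinct cores $K,L$ of such a constraint admit an affine $\psi$ with*

$$\psi(K)\subset[-1,-c],\qquad\psi(L)\subset[c,1].\tag{3.2}$$

*Then $h_n(D)<\infty$.*

*Proof.* We construct integers $N_d$, $0\le d\le n$, with the following property.

$(*)$ For every set $P$ of $N_d$ points in $\mathbb R^d$, some point lies in all admissible sets that miss at most one point of $P$.

This suffices. In an inclusion-minimal family with empty intersection, choose for each member a point that belongs to all the other members. These points are distinct, and each member misses exactly one of them. By $(*)$, the family has fewer than $N_n$ members.

For $d=0$, the choice $N_0=2$ makes $(*)$ vacuous. Let $d\ge1$. If a hyperplane contains $N_{d-1}$ points of $P$, we apply $(*)$ in that hyperplane. So assume that none does.

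Fix an integer $q>(1+4/c)^n$, and order $P$ arbitrarily. Let $X=\{p_1,\dots,p_q\}\subset P$ be listed in this order. Lemma 2.3, for the norm with unit ball $\operatorname{co}X-\operatorname{co}X$, gives positions $a<b$ with

$$p_a-p_b\in\tfrac c2(\operatorname{co}X-\operatorname{co}X).\tag{3.3}$$

Color $X$ by one such pair $(a,b)$. Put $E=1+rN_{d-1}+2qr$. By Ramsey's theorem, if $N_d$ is large enough, there is $Q\subset P$ with $|Q|>(d+1)E$ whose $q$-element subsets all have the same color $(a,b)$.

Let $C$ be a $D$-constraint. We claim that at most one closure of a core of $C$ contains $2q$ or more points of $Q$. Suppose that two do. They are disjoint by (3.2), so some $q$ points of $Q$ in one of them all precede some $q$ points of $Q$ in the other. Form $X$ from $a$ points of the earlier group and $q-a$ points of the later one. The function $\psi$ of (3.2) satisfies $|\psi|\le1$ on $X$, so (3.3) gives $|\psi(p_a)-\psi(p_b)|\le c$. But $p_a$ and $p_b$ belong to different groups, so this difference is at least $2c$. The claim follows.

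Now let $C$ miss at most one point of $P$. Its pieces that are not full lie in hyperplanes, and together contain at most $rN_{d-1}$ points of $Q$. By the claim and Lemma 2.1, one convex subset of $C$ contains all but at most $E$ points of $Q$. The same is trivially true for a convex set that misses at most one point of $P$.

Consider the convex hulls of all subsets of $Q$ that omit at most $E$ points. Any $d+1$ of them share a point of $Q$. By Helly's theorem they have a common point, and this point satisfies $(*)$. □

*Proof of Theorem 3.1.* The implications (i)⇒(ii) and (iii)⇒(iv) are trivial, and (ii)⇒(iii) is Lemma 3.2.

Assume (iv). Given a flat $F$, choose $F^*\in\mathscr F(D)$ of least dimension containing $F$. If $\operatorname{aff}(D_j\cap F)=F$, then $\operatorname{aff}(D_j\cap F^*)=F^*$ by minimality. By Lemma 2.1, each core $K$ in $F$ is therefore covered by the closures of the cores in $F^*$.

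These closures are convex and pairwise disjoint. Hence the connected set $K$ lies in just one of them, say $\operatorname{cl}K^*$, and it equals the interior of $F\cap\operatorname{cl}K^*$ in $F$. It follows that $K$ is convex and that distinct cores in $F$ correspond to distinct cores in $F^*$.

There are only finitely many pairs of cores in the flats of $\mathscr F(D)$. After shifting and scaling their separating functions, we obtain (3.2) in all flats $F$ with a single $c>0$. Finally, the cores of $A^{-1}(D)$ are the preimages of the cores of $D$ in the range of $A$. Lemma 3.3 now gives (i). □

**Example 3.1.** Let $D\subset\mathbb R^3$ be the union of

$$\mathbb R\times[0,1]\times[2,3],\qquad[2,3]\times\mathbb R\times[0,1],\qquad[0,1]\times[2,3]\times\mathbb R.$$

Here $\mathscr F(D)=\{\mathbb R^3\}$. Each pair of pieces is strongly separated by a coordinate that is bounded on that pair. Hence all $h_n(D)$ are finite, although no nonconstant affine function is bounded on $D$.

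**Example 3.2.** One variable does not suffice in Theorem 3.1(ii). Let

$$D=\big([0,1]\times[2,\infty)\big)\cup\big([2,\infty)\times[0,1]\big).$$

Only constant affine functions are bounded on both cores, so $h_2(D)=\infty$. Suppose a line meets the two pieces in intervals $I$ and $J$. The first coordinate varies by at most $1$ on $I$ and by at least $1$ across the gap, so $I$ is no longer than the gap. The second coordinate gives the same for $J$. Lemma 3.3 with $n=1$ and $c=1/3$ yields $h_1(D)<\infty$.

The bound from Lemma 3.3 is of Ramsey type. Below we find the true growth rate for cones and for bounded sets. We do not determine it for the remaining sets.

### 3.2. The conic case

A *disjunctive cone* is a finite union of polyhedral cones. Its intersection with a line is a finite union of points and nondegenerate intervals.

**Definition 3.1.** The *type* of a disjunctive cone $D$ is the first of the following numbers that applies:

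1. every line meets $D$ in a convex set;
2. every line meets $D$ in a convex or finite set;
3. every line meets $D$ in a set with at most one nondegenerate component;
4. some line meets $D$ in a set with at least two nondegenerate components.

**Example 3.3.** The half-line $\{a\ge0\}$ has type 1. The complementarity cone $\{a,b\ge0,\ ab=0\}$ and the switching cone $\{ab=0\}$ have type 2. The vanishing cone $\{a\ge0,\ ab\le0\}$ has type 3, and the or-cone $\{\min(a,b)\le0\}$ has type 4. In the last two cases, the line $a+b=1$ rules out the lower types.

**Theorem 3.2.** *Let $D$ be a union of $r$ polyhedral cones, and let $n\ge1$.*

(i) *In type 1, $h_n(D)=n+1$.*

(ii) *In type 2, $2^n\le h_n(D)\le(r+1)^n$.*

(iii) *In type 3, $(n+1)!\le h_n(D)\le(r+1)^n(n+1)!$.*

(iv) *In type 4, $h_n(D)=\infty$.*

The lower bounds, here and in Section 5, use the next two lemmas.

**Lemma 3.4.** *Let $u,v$ be affine functions on $\mathbb R^n$.*

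(i) *If $D$ is any nonconvex finite union of polyhedra, then on $\{0\le u\le1\}$ the condition $u\in\{0,1\}$ is a $D$-constraint.*

(ii) *If $D$ is a cone of type 3, then on $\{u,v\ge0\}$ the condition "$u=0$ or $u\ge v$" is a $D$-constraint.*

(iii) *If $D$ is a cone of type 4, there is an integer $R\ge2$ such that on $\{u,v>0\}$ the condition $u/v\notin(1,R)$ is an intersection of a fixed number of $D$-constraints.*

*These constraints are given by fixed affine functions of $(u,v)$, which can be taken rational if the polyhedra $D_j$ are rational.*

*Proof.* (i) Choose distinct $d_0,d_1\in D$ such that the open segment between them misses $D$. Use the constraint $(1-u)d_0+ud_1\in D$.

(ii) Some line section has one nondegenerate component and an isolated point $d_0$ adjacent to it. Take $d_1$ in the relative interior of that component. Since $D$ is a cone, there is $\gamma>0$ such that, for $u,v\ge0$, the inclusion $vd_0+ud_1\in D$ holds exactly when $u=0$ or $u\ge\gamma v$. Now rescale $v$.

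(iii) Take $d_0,d_1$ in the relative interiors of two consecutive nondegenerate components of a line section. For $u,v>0$, the inclusion $vd_0+ud_1\in D$ says that $u/v\notin E$, where $E$ is an interval $(\gamma,\gamma')$, $0<\gamma<\gamma'<\infty$, with finitely many points removed. For $\theta>1$ close to $1$ we have $E\cup\theta E=(\gamma,\theta\gamma')$. If $R>\theta\gamma'/\gamma$, then finitely many dilates of this interval have union $(1,R)$.

It remains to consider rational data. A suitable line $d+\mathbb Rd'$ is witnessed by finitely many conditions $d+\tau d'\in D_j$ and one condition $d+\tau_0d'\notin D$, and it can be parametrized so that all these parameters are rational. The former conditions define a rational polyhedron in $(d,d')$, and the latter is open. So the line can be taken rational, and then so can all further choices. □

For $n\ge1$, put $w_j=(n+1)^{n-j}$ for $j\in[n]$ and $w_{n+1}=0$. Let $P_n$ be the set of the $n!$ permutations of $(w_1,\dots,w_n)$. For $I\subset[n]$, define

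$$u_I(x)=w_1+\dots+w_{|I|}-\sum_{i\in I}x_i .$$

**Lemma 3.5.** *A point $x\in\mathbb R^n$ belongs to $P_n$ if and only if $u_{[n]}(x)=0$ and*

$$u_I(x)=0\quad\text{or}\quad u_I(x)\ge w_{|I|}-w_{|I|+1}\qquad(\emptyset\ne I\subset[n]).\tag{3.4}$$

*Proof.* For $x\in P_n$, the first alternative holds if $I$ indexes the $|I|$ largest coordinates, and the second holds otherwise.

For the converse we use induction on $j$. Suppose that the coordinates indexed by a set $I$ of size $j-1$ are $w_1,\dots,w_{j-1}$. The other coordinates sum to at least $w_j$, so $x_i\ge w_j/n>w_{j+1}$ for some $i\notin I$. Then $u_{I\cup\{i\}}(x)=w_j-x_i<w_j-w_{j+1}$, and (3.4) forces $x_i=w_j$. □

*Proof of Theorem 3.2.* Part (i) is Helly's theorem.

*Upper bounds.* Let $C$ be a $D$-constraint, where $D$ has type at most 3. Two points of $\operatorname{int}C$ lie in nondegenerate components of the section of $C$ by the line through them. These components coincide, so $\operatorname{int}C$ is convex. Put $C^\circ=\operatorname{cl}\operatorname{int}C$. By Lemma 2.1, $C\setminus C^\circ$ is covered by $r$ hyperplanes. For the other admissible sets, put $C^\circ=C$.

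Consider a finite family with empty intersection. By Helly's theorem, at most $n+1$ of the sets $C^\circ$ already have empty intersection. The intersection of the corresponding sets $C$ is then covered by $r(n+1)$ hyperplanes. Each hyperplane is excluded by at most $h_{n-1}(D)$ members. Thus

$$h_n(D)\le(n+1)\big(1+rh_{n-1}(D)\big),$$

which gives the upper bound in (iii).

In type at most 2, each segment from a point of $\operatorname{int}C$ to a point of $C$ lies in $C$. Hence either $C=C^\circ$, or $C$ has no interior and is covered by $r$ hyperplanes. Therefore

$$h_n(D)\le\max\{n+1,\ 1+rh_{n-1}(D)\},$$

which gives the upper bound in (ii).

*Lower bounds.* We apply Lemma 2.2 with $c=1$. In type 2, take $P=\{0,1\}^n$. In type 3, take $P=P_{n+1}$ inside the $n$-dimensional hyperplane $u_{[n+1]}=0$. By Lemmas 3.4 and 3.5, each $z\in\operatorname{co}P\setminus P$ is missed by a $D$-constraint that contains $P$. Each $z\in P$ is missed by $\operatorname{co}(P\setminus\{z\})$, since $P$ lies on a sphere.

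In type 4, take $P=\{1,R,\dots,R^N\}\subset\mathbb R$. For $z\in\operatorname{co}P$, the interval $(2z/3,\,2Rz/3)$ contains $z$ and at most one point of $P$. By Lemma 3.4(iii), some $D$-constraint misses $z$ and at most one point of $P$. Hence $h_1(D)>N$ for all $N$. □

For $y\in D$, let $\mathscr T(D,y)$ be the contingent cone. It is a union of at most $r$ polyhedral cones, and $D$ coincides with $y+\mathscr T(D,y)$ near $y$.

**Corollary 3.1.** *Let $D$ be a bounded nonconvex finite union of polyhedra, and let $\tau$ be the largest type of its contingent cones. Then $h_n(D)=2^{\Theta(n)}$ if $\tau\le2$, $h_n(D)=2^{\Theta(n\log n)}$ if $\tau=3$, and $h_n(D)=\infty$ for all $n\ge1$ if $\tau=4$.*

*Proof.* On a bounded set, $A(x)\in\mathscr T(D,y)$ is equivalent to $y+\varepsilon A(x)\in D$ for small $\varepsilon>0$. The preceding constructions and Lemma 3.4(i) therefore give the lower bounds.

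For the upper bounds, use compactness to choose $\rho>0$ such that, on each set of diameter at most $\rho$ that meets $D$, the set $D$ coincides with some $y+\mathscr T(D,y)$. Take a finite family with empty intersection, and let $B_s$ be the linear parts of its $D$-constraints. Define the seminorm $\|x\|=\max_s|B_sx|$.

Modulo the kernel of this seminorm, Lemma 2.3 gives a $1/2$-net of the unit sphere with at most $5^n$ points. For each of them, select an index attaining the maximum. The maximum over the selected indices is at least $\|x\|/2$ for every $x$. So the selected constraints have an intersection of $\|\cdot\|$-diameter at most $2\operatorname{diam}D$. By Lemma 2.3, this intersection is covered by $2^{O(n)}$ closed $\|\cdot\|$-balls of radius $\rho/2$.

On each ball, every $D$-constraint is empty or agrees with a constraint for a contingent cone. The upper bound arguments of Theorem 3.2 apply unchanged to families that mix such cones. We apply them on each ball and unite the resulting subfamilies with the selected constraints. □

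## 4. KARUSH-KUHN-TUCKER OPTIMALITY CONDITIONS AND DUALITY

Let $D$ again be any finite union of polyhedra. Define the closed set

$$Z=\{z\in\mathbb R^m\mid f(x)\not\prec z\ \text{ for all }x\in\Omega\}.$$

A point $\bar x\in\Omega$ is weakly efficient exactly when $f(\bar x)\in Z$. For $m=1$, $Z$ is the set of lower bounds for (P).

Let $\sigma_j$ be the support function of $D_j$. For finite sets $T'\subset T$, $S'\subset S$ and a selection $\kappa:S'\to[r]$, put

$$\mathcal L_\kappa(x,\alpha,\lambda,\mu)=\langle\alpha,f(x)\rangle+\sum_{t\in T'}\lambda_tg_t(x)+\sum_{s\in S'}\big(\langle\mu_s,A_s(x)\rangle-\sigma_{\kappa(s)}(\mu_s)\big).$$

The associated KKT system at level $z$, in the unknowns $(u,\alpha,\lambda,\mu)$, is

$$
\begin{gathered}
0\in\sum_{i=1}^m\alpha_i\partial f_i(u)+\sum_{t\in T'}\lambda_t\partial g_t(u)+\sum_{s\in S'}B_s^{\top}\mu_s,\\
\alpha\ge0,\qquad\sum_{i=1}^m\alpha_i=1,\qquad\lambda\ge0,\qquad\langle\alpha,z\rangle\le\mathcal L_\kappa(u,\alpha,\lambda,\mu).
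\end{gathered}\tag{4.1}
$$

As in [9], each selection receives its own multipliers.

**Definition 4.1.** For $N\ge1$, the *Wolfe type dual of order $N$* is the problem $\mathbb R^m_+-\max\{z\mid z\in Z_N\}$. Here $z\in Z_N$ if there are $T',S'$ with $|T'|+|S'|\le N$ such that (4.1) is solvable for every $\kappa:S'\to[r]$. The dual has *no gap* if $\operatorname{cl}Z_N=Z$.

This dual does not refer to a feasible point of (P).

**Proposition 4.1.** *(Weak Duality) $Z_N\subset Z$ for every $N$.*

*Proof.* Let $z\in Z_N$, and let $x$ satisfy the constraints indexed by the corresponding sets $T'$ and $S'$. Choose $\kappa$ with $A_s(x)\in D_{\kappa(s)}$ for $s\in S'$. By (4.1), $u$ minimizes the convex function $\mathcal L_\kappa(\cdot,\alpha,\lambda,\mu)$. Hence

$$\langle\alpha,z\rangle\le\mathcal L_\kappa(u,\alpha,\lambda,\mu)\le\mathcal L_\kappa(x,\alpha,\lambda,\mu)\le\langle\alpha,f(x)\rangle,$$

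which excludes $f(x)\prec z$. □

**Theorem 4.1.** *(Strong Duality) The dual of order $N$ has no gap for every problem (P) in $n$ variables if and only if $N\ge h_n(D)$. In that case, $z-\varepsilon e\in Z_N$ for all $z\in Z$ and $\varepsilon>0$.*

*Proof.* Let $N\ge h_n(D)$, $z\in Z$ and $z'=z-\varepsilon e$. The compact convex set $\{x\mid f(x)\le z'\}$ misses $\Omega$. By compactness and Definition 2.1, there are $T',S'$ with $|T'|+|S'|\le N$ whose constraints have no common solution in this set.

Fix a selection $\kappa$, and let $W$ be the set of triples $(v,w,y)$ for which some $x$ satisfies

$$f(x)\le v,\qquad g_t(x)\le w_t\ (t\in T'),\qquad A_s(x)-y_s\in D_{\kappa(s)}\ (s\in S').$$

The set $W$ is nonempty and convex. It is closed by coercivity, and it does not contain $(z',0,0)$. Strong separation gives $\alpha\ge0$, $\lambda\ge0$ and $\mu$ with

$$\inf_x\mathcal L_\kappa(x,\alpha,\lambda,\mu)>\langle\alpha,z'\rangle.$$

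The function $\sum_if_i$ is coercive and bounded below. So, if we replace $\alpha$ by $\alpha+\theta e$ with small $\theta>0$, the strict inequality persists and the infimum is attained at some $u$. Dividing all multipliers by $\sum_i\alpha_i$ and using the subdifferential sum rule, we obtain (4.1). Thus $z'\in Z_N$.

Conversely, let $N<h_n(D)$. Some finite family of admissible sets has empty intersection although any $N$ or fewer of its members have a common point. Use it as the constraint system, representing the convex sets by their distance functions, and let $f(x)=|x|^2$. Then $Z=\mathbb R$. By the proof of Proposition 4.1, $Z_N$ is bounded above. □

The last instance is infeasible, but one more variable $\tau$ gives a feasible instance with a gap. Fix $d\in D$, and fix a ball $X$ containing a solution of each subsystem of size at most $N$. Minimize $|\tau|+\operatorname{dist}(x,X)$ subject to

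$$g_t(x)\le\tau g_t(0),\qquad A_s(x)+\tau(d-A_s(0))\in D.$$

The point $(0,1)$ is feasible and no point with $\tau=0$ is, so the optimal value is positive. On the other hand, $Z_N\subset(-\infty,0]$.

Theorems 3.1 and 4.1, together with Proposition 4.1, give the following.

**Corollary 4.1.** *There is, for every $n$, an order $N$ at which no problem (P) in $n$ variables has a gap, if and only if $D$ is boundedly separated in every flat of $\mathscr F(D)$. In that case, $\bar x\in\Omega$ is weakly efficient if and only if, for each $\varepsilon>0$, one can choose at most $h_n(D)$ constraints for which all the KKT systems (4.1) at level $f(\bar x)-\varepsilon e$ are solvable.*

No constraint qualification is needed here. By Theorem 3.2, the order $3^n(n+1)!$ suffices for any number of affine vanishing constraints, while no order suffices for all problems with or-constraints, even in one variable.

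## 5. COMPUTATIONAL COMPLEXITY

Fix a union $D$ of rational polyhedral cones. The problem $\mathrm{FEAS}(D)$ asks whether finitely many rational linear inequalities and rational $D$-constraints in $n$ variables have a common solution. Let $\ell$ be the bit length of the input.

The Exponential Time Hypothesis (ETH) [16] implies that 3-SAT with $n$ variables cannot be solved in time $2^{o(n)}$. We use two further consequences.

**Lemma 5.1.** *Assume ETH.*

(i) [17] *No algorithm decides in time $2^{o(n\log n)}$ whether a graph on $[n]\times[n]$ has a clique with exactly one vertex in each row and each column.*

(ii) [18] *For no computable $\varphi$ can one decide in time $\varphi(n)\nu^{o(n)}$ whether a graph on $\nu$ vertices has a clique of size $n$.*

**Theorem 5.1.** *Let $D$ be a finite union of rational polyhedral cones.*

(i) *In type 1, $\mathrm{FEAS}(D)$ is solvable in polynomial time.*

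(ii) *In type 2, it is solvable in time $2^{O(n)}\ell^{O(1)}$ and, under ETH, not in time $2^{o(n)}\ell^{O(1)}$.*

(iii) *In type 3, it is solvable in time $2^{O(n\log n)}\ell^{O(1)}$ and, under ETH, not in time $2^{o(n\log n)}\ell^{O(1)}$.*

(iv) *In type 4, it is solvable in time $\ell^{O(n)}$. It is W[1]-hard with parameter $n$ and, under ETH, not solvable in time $\varphi(n)\ell^{o(n)}$ for any computable $\varphi$.*

*Proof.* Part (i) is linear programming.

*Algorithms.* Let $\mathscr H$ be the set of the $O(\ell)$ hyperplanes that come from the input inequalities and from the inequalities defining the pieces. In types 2 and 3 we recurse on flats $F$ that are intersections of members of $\mathscr H$, starting from $\mathbb R^n$. All descriptions then have polynomial size.

Linear programming determines which pieces are full in $F$. For every other piece that meets $F$, it finds a member of $\mathscr H$ that contains the trace of the piece but does not contain $F$. It also gives the convex set $C^\circ$ from the proof of Theorem 3.2, taken relative to $F$. Indeed, $C^\circ$ is empty if no piece is full. Otherwise each facet of $C^\circ$ contains a facet of a full piece. So $C^\circ$ is defined by those inequalities of the full pieces that are valid on all the full pieces.

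In type 2, if some constraint has no full piece, we branch on its at most $r$ hyperplanes. Otherwise all constraints are convex on $F$, and one linear program decides feasibility in $F$. The search tree has depth at most $n$ and at most $r^n$ leaves.

In type 3, we test whether the sets $C^\circ$ and the linear inequalities have a common point in $F$. If they do, the instance is feasible. If not, successive deletion finds a minimal inconsistent subfamily, which has at most $\dim F+1$ members by Helly's theorem. Every feasible point of $F$ lies in a piece of one of these members that is not full. We branch on the corresponding hyperplanes. The tree has depth at most $n$ and at most $r^n(n+1)!$ leaves.

In type 4, note that a feasible instance has a nonempty polyhedron of solutions, obtained by choosing one piece from each constraint. A minimal face of this polyhedron is an intersection of at most $n$ members of $\mathscr H$. It suffices to test one point in each such intersection.

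*Lower bound in type 2.* Lemma 3.4(i) makes the $n$ variables binary, and each clause of a 3-SAT formula becomes one linear inequality.

*Lower bound in type 3.* Take a graph on $[n]\times[n]$. By Lemmas 3.4(ii) and 3.5, we can impose $x\in P_n$ with $O(2^n)$ constraints. Say that $x$ selects the vertex $(i,j)$ if $x_i=w_j$. On $P_n$ all the functions $u_I$ take nonnegative integer values. Moreover, $x$ selects $(i,j)$ exactly when $u_I(x)=u_{I\cup\{i\}}(x)=0$ for some $I\not\ni i$ of size $j-1$.

For each pair of distinct nonadjacent vertices $(i,j)$ and $(i',j')$, add the inequalities

$$u_I+u_{I\cup\{i\}}+u_{I'}+u_{I'\cup\{i'\}}\ge1\qquad(i\notin I,\ |I|=j-1,\ i'\notin I',\ |I'|=j'-1).$$

They say exactly that these two vertices are not both selected. The resulting instance has $n$ variables and can be written down in time $2^{O(n)}$. It is feasible if and only if the clique of Lemma 5.1(i) exists.

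*Lower bound in type 4.* We encode vertices by a Sidon set, a device used for difference constraints in [19]. Take a graph on $[\nu]$ and an integer $n\le\nu$, and put $s(v)=v+2\nu v^2$. For $v\ne v'$, the number $s(v)-s(v')$ determines $v-v'$ through its residue modulo $2\nu$. It then determines $v^2-v'^2$, and hence the ordered pair $(v,v')$.

Let $R$ be as in Lemma 3.4(iii), and use variables $x_1,\dots,x_n\in[1,R^{s(\nu)}]$. By that lemma, we can exclude any interval $(\gamma,R\gamma)$ with rational $\gamma>0$ from the values of $x_i$ or of $x_i/x_j$. Excluding the intervals $(R^a,R^{a+1})$ for integers $0\le a<s(\nu)$ forces every $x_i$ to be a power of $R$. The interval $(\frac23R^a,\frac23R^{a+1})$ contains $R^a$ and no other power of $R$. We can therefore impose

$$\log_Rx_i\in\{s(v)\mid v\in[\nu]\},\qquad\log_R(x_i/x_j)\in\{s(v)-s(v')\mid vv'\text{ is an edge}\}\quad(i\ne j).$$

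This instance has $n$ variables and length $\nu^{O(1)}$. It is feasible exactly when the graph has a clique of size $n$. The W[1]-hardness of the clique problem and Lemma 5.1(ii) complete the proof. □
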